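# A Note on Overshoot Estimation under Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least overshoot of the closed-loop transition matrix when a controllable and observable system, with $n$ states, $m$ independent inputs and $p$ independent outputs, is made to decay like $e^{-\lambda t}$ by linear time-invariant output feedback of order $q$. For $q\ge n-\max(m,p)$ it has exact order $\lambda^{L}$, where $L$ is read off from the relative position of the reachable and unobservable subspaces. For any fixed $q$ and a generic system, the exponent is one less than the shortest deadbeat time of $(A^{-1},A^{-1}B,CA^{-1})$ at order $q$; if there is no deadbeat compensator, the attainable decay rates are bounded. With $d=mp+q(m+p)$, the generic exponent lies between $(n+q)^2/d-1$ and $12(n+q)^2/d$, provided that $m\le p$, $q\le m(n/p-1)$ and $d\ge 6n$.

*Keywords:* Linear system, transition matrix, Squashing Lemma, output feedback, deadbeat control.

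## 1. Introduction

Let a real linear system
$$\dot x=Ax+Bu,\qquad y=Cx \tag{1}$$
be given, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. We call $\Sigma=(A,B,C)$ a *plant* if it is controllable and observable, $\operatorname{rank}B=m$ and $\operatorname{rank}C=p$. Its largest controllability and observability indices are denoted by $\mu$ and $\nu$.

When the whole state is measured, Cheng, Guo, Lin and Wang [1] showed that for each $\lambda\ge1$ some gain $K$ gives
$$\|e^{(A+BK)t}\|\le M\lambda^Le^{-\lambda t},\qquad t\ge0, \tag{2}$$
in the Euclidean operator norm, with $L=(n-1)(n+2)/2$ and $M$ independent of $\lambda$. This sharpens the Squashing Lemma [2] and is used to stabilize switched systems [3]. The best exponent in (2) is now known to be $\mu-1$; see Quan and Wang [4] and the references there.

What becomes of the exponent when only $y$ is measured, and how does it depend on the memory of the controller? A compensator
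$$\dot\zeta=A_c\zeta+B_cy,\qquad u=C_c\zeta+D_cy,\qquad \zeta\in\mathbb R^q,$$
of order $q\ge0$ produces the closed-loop matrix
$$F=\begin{pmatrix}A+BD_cC&BC_c\\ B_cC&A_c\end{pmatrix}. \tag{3}$$
Let $\mathcal F_q(\Sigma)$ be the set of these matrices. The least overshoot at rate $\lambda$ is
$$\Gamma_q(\lambda)=\inf_{F\in\mathcal F_q(\Sigma)}\ \sup_{t\ge0}\ e^{\lambda t}\|e^{Ft}\|\in[1,\infty].$$
No bound is placed on the gains. We write $\Gamma_q\asymp\lambda^L$ if $c\lambda^L\le\Gamma_q(\lambda)\le M\lambda^L$ for all $\lambda\ge1$, with $c,M>0$ independent of $\lambda$.

Peaking under state feedback has a long history (see e.g. [5], [6]). For output feedback, transient growth has been minimized numerically [7], and observer-based controllers are known to be unable to remove it [8]. The order needed to place the poles has also been studied closely [9]–[13]. These works do not give the growth of $\Gamma_q$.

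In this note we find the exponent for every plant when $q\ge n-\max(m,p)$, and characterize it for generic plants at each order $q$. Roughly speaking, the indices $\mu$ and $\nu$ of a generic plant add when an observer is used, and multiply when the gain is static.

## 2. Main Results

Put $\mathcal R_0=\{0\}$, $\mathcal N_0=\mathbb R^n$, and
$$\mathcal R_i=\operatorname{Im}[B,AB,\dots,A^{i-1}B],\qquad \mathcal N_j=\bigcap_{k<j}\ker CA^k .$$

**Proposition 2.1.** *For any plant, let*
$$L_*=\max\{\,i+j:\ \mathcal N_j\not\subset\mathcal R_i\,\}.$$
*There is $c>0$ such that $\Gamma_q(\lambda)\ge c\lambda^{L_*}$ for all $q\ge0$ and $\lambda\ge1$. If $q\ge n-\max(m,p)$, then $\Gamma_q\asymp\lambda^{L_*}$.*

A statement holds for a *generic* plant if it holds outside a proper algebraic subset of the space of triples. When $A$ is invertible, define the *reciprocal plant* and its shortest deadbeat time by
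$$\Sigma^\circ=(A^{-1},A^{-1}B,CA^{-1}),\qquad \tau_q=\min\{\ell\ge1:\ Z^\ell=0\text{ for some }Z\in\mathcal F_q(\Sigma^\circ)\},$$
with $\min\emptyset=\infty$.

**Proposition 2.2.** *Fix $q\ge0$. The following holds for a generic plant. If $\tau_q<\infty$, then $\Gamma_q\asymp\lambda^{\tau_q-1}$. If $\tau_q=\infty$, then $\Gamma_q(\lambda)=\infty$ for all large $\lambda$.*

Transposing the plant does not change $\Gamma_q$ or $L_*$, so we may take $m\le p$. A generic plant has $\mu=\lceil n/m\rceil$ and $\nu=\lceil n/p\rceil$, and its controllability indices $\kappa_1\le\dots\le\kappa_m$ differ by at most one. Put
$$L_q=\tau_q-1,\qquad d_q=mp+q(m+p),\qquad \theta_q=\frac{(n+q)^2}{d_q}.$$

**Corollary 2.3.** *Let $m\le p$ and fix $q\ge 0$. For a generic plant:*

*(a) If $q\le n-p$, then $L_q\ge\theta_q-1$.*

*(b) If $1\le r\le m$ and $\kappa_1+\dots+\kappa_r\le q+(p-r)(\lfloor q/m\rfloor+1)$, then $L_q\le\lceil (n+q)/r\rceil-1$.*

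*(c) If $q\ge m(\nu-1)$, then $L_q=L_*=\mu+\nu-2$. If $m$ and $p$ divide $n$, no smaller order attains this exponent.*

*(d) If $q\le m(n/p-1)$ and $d_q\ge6n$, then $\theta_q-1\le L_q\le12\,\theta_q$. If also $m$ divides $q$, then*
$$L_q\le\theta_q\,\frac{1+m/n}{1-2n/d_q}.$$

In the last case $\theta_q\ge n/m$, so $L_q/\theta_q\to1$ as $n/m\to\infty$ and $d_q/n\to\infty$. For static gains this reads $L_0\sim n^2/(mp)$.

These results go beyond earlier ones in two ways.

(i) For $C=I$ one has $L_*=\mu-1$, and Proposition 2.1 reduces to Theorem 1 of [4]. In general $L_*$ lies between $\max(\mu,\nu)-1$ and $\mu+\nu-2$, and the indices do not determine it (Example 3.1). Our proof is a two-sided form of the scaling and negative-power arguments in [4].

(ii) Wang [10] proved that a static gain places all poles of a generic plant when $mp>n$; see [11] for a short proof and [12] for dynamic compensators. Corollary 2.3 gives the price of such low orders. If $m=p$ divides $n$, the best exponent needs all $n-p$ states of a Luenberger observer, even when no state is needed to place the poles.

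Several ideas in the proofs have earlier sources. Byrnes and Anderson [14] linked generic static stabilizability, for $mp\le n$, to placing all poles at the origin. Proposition 2.2 is a quantitative relative of that link, for individual plants and all orders. We take limits of compensators in Plücker coordinates as in [15], and Lemma 2.5 is a case of the closure relations for pencils [16]. In Corollary 2.3, part (a) refines the parameter count of [9], part (b) uses the dependent compensators of [10]–[12], and the construction in (c) is classical [13].

We shall use the following estimate twice. If $\|e^{Ft}\|\le\gamma e^{-\lambda t}$, the formula $(-F)^{-j}=\int_0^\infty \frac{t^{j-1}}{(j-1)!}e^{Ft}dt$ for $j\ge1$, together with $\gamma\ge1$, gives
$$\|F^{-j}\|\le\gamma\lambda^{-j},\qquad j\ge0. \tag{4}$$

**Proof of Proposition 2.1.** First we prove the lower bound. Choose $i+j=L_*$, $v\in\mathcal N_j$ and $w\perp\mathcal R_i$ with $w^Tv=1$. By (3), every closed-loop matrix satisfies
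$$F^j\binom v0=\binom{A^jv}0,\qquad (w^T,0)F^i=(w^TA^i,0).$$
If $\|e^{Ft}\|\le\gamma e^{-\lambda t}$, then (4) gives
$$1=(w^TA^i,0)\,F^{-L_*}\binom{A^jv}{0}\le\|w^TA^i\|\,\|A^jv\|\,\gamma\lambda^{-L_*},$$
as required.

For the upper bound it suffices to treat $q=n-p$. Transposition then gives $q=n-m$, and further states can be added as $\dot\zeta'=-\lambda\zeta'$. All constants below are independent of $\lambda\ge1$.

By the Brunovsky form, there are $A_1=A+BK_0$ and a splitting $\mathbb R^n=\bigoplus_{i\ge0}X_i$ with $A_1X_i\subset X_{i+1}$ and $\mathcal R_i=\bigoplus_{k<i}X_k$. Dually, there are $A_2=A+H_0C$ and a splitting $\mathbb R^n=\bigoplus_{j\ge0}Y_j$ with $A_2Y_j\subset Y_{j-1}$, $Y_{-1}=0$ and $\mathcal N_j=\bigoplus_{k\ge j}Y_k$. Let $S$ act as $\lambda^i$ on $X_i$, and let $U$ act as $\lambda^j$ on $Y_j$. Then $S^{-1}$ and $U^{-1}$ are bounded, and
$$SA_1S^{-1}=\lambda A_1,\quad SB=B,\quad U^{-1}A_2U=\lambda A_2,\quad CU=C.$$
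If $i+j>L_*$, then $Y_j\subset\mathcal R_i$, so vectors in $Y_j$ have no component in $X_i$. Hence
$$\|SU\|=O(\lambda^{L_*}),\qquad \|S\|=O(\lambda^{L_*}). \tag{5}$$

Fix a gain $K_1$ and a projection $P_1$ onto $\ker C$ such that $A_1+BK_1$ and $P_1A_2|_{\ker C}$ have their spectra in $\operatorname{Re}s<-2$. Such a $P_1$ exists by observability, as in the usual reduced-order observer. Put $K=K_0+\lambda K_1S$ and $P=UP_1U^{-1}$. Since $P$ is a projection onto $\ker C$, we have $I-P=HC$ for some $H$. Use the compensator
$$\hat x=U\zeta+Hy,\qquad u=K\hat x,\qquad U\dot\zeta=P(A\hat x+Bu),\qquad \zeta\in\ker C\cong\mathbb R^{n-p}.$$
The variables $\xi=Sx$ and $\eta=U^{-1}(x-\hat x)=P_1U^{-1}x-\zeta\in\ker C$ satisfy
$$\dot\eta=\lambda P_1A_2\eta,\qquad \dot\xi=\lambda(A_1+BK_1)\xi-B(K_0S^{-1}+\lambda K_1)\,SU\eta .$$
Let $(x(0),\zeta(0))$ have norm one. By (5) and variation of constants,
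$$\|\eta(t)\|=O(e^{-2\lambda t}),\qquad \|\xi(t)\|=O\big(\lambda^{L_*}(1+\lambda t)e^{-2\lambda t}\big).$$
Thus $x=S^{-1}\xi$ and $\zeta=P_1U^{-1}x-\eta$ are $O(\lambda^{L_*}e^{-\lambda t})$. $\square$

We now prepare the proof of Proposition 2.2. Write (3) as $F=\hat A+\hat B\hat K\hat C$, where $\hat A,\hat B,\hat C$ are the direct sums of $A,B,C$ with $I_q$, and $\hat K$ is arbitrary. When $A$ and $F$ are invertible,
$$F^{-1}=\hat A^{-1}+\hat A^{-1}\hat B\,(\hat K\hat CF^{-1}\hat B\hat K-\hat K)\,\hat C\hat A^{-1}.$$
Since $\Sigma^{\circ\circ}=\Sigma$, it follows that
$$F\in\mathcal F_q(\Sigma)\iff F^{-1}\in\mathcal F_q(\Sigma^\circ). \tag{6}$$
By (4), an overshoot of size $o(\lambda^\ell)$ forces $F^{-\ell}\to0$. However, $F^{-1}$ may be unbounded, so it need not have a nilpotent limit. The next three lemmas deal with this.

We recall some facts from [17], [18]. For a polynomial matrix $R$ of full row rank, $\deg R$ denotes the largest degree of its maximal minors. It is a *minimal basis* if it has full row rank at every $z\in\mathbb C$ and the leading coefficients of its rows are independent. In that case $\deg R$ is the sum of the row degrees $e_i$, and the polynomial rows of degree at most $e$ in its span form a space of dimension $\sum_i\max(e-e_i+1,0)$. Every $R$ of full row rank is a square polynomial matrix times a minimal basis. The same terms apply to columns, and the left kernel of a column minimal basis has a minimal basis of the same degree.

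Given a plant, let the columns of $\Xi(z)$ be a basis of the module $\{x\in\mathbb R[z]^n:(zI-A)x\in B\,\mathbb R[z]^m\}$. Define $D$ and $W$ by
$$(zI-A)\Xi=BD,\qquad W=\binom{D}{C\Xi}.$$
Then $\Xi$ has a polynomial left inverse, and $\det D$ is a nonzero constant times $\det(zI-A)$. We choose $\Xi$ so that $W$ is a minimal basis. Its column degrees are the controllability indices, taken in increasing order. The row degrees of a minimal basis of its left kernel are the observability indices.

We say that the plant has *property* $\mathrm P(q,\ell)$ if there are $k\le q$ and a real $m\times(m+p)$ polynomial matrix $R$ of full row rank, with $\deg R\le k$, such that
$$z^{n+k}\ \text{ divides every maximal minor of }\ [\,RW,\ z^\ell R\,]. \tag{7}$$
The matrix $RW$ is allowed to be singular.

**Lemma 2.4.** *Let $Z_1,Z_2,\ldots\in\mathcal F_q(\Sigma)$ have spectral radii tending to zero. Then $\Sigma$ has property $\mathrm P(q,n+q)$. If also $\sum_{j\ge\ell}\|Z_i^j\|\to0$, then $\Sigma$ has property $\mathrm P(q,\ell)$.*

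*Proof.* We drop the index $i$. Let $G_c=R_1^{-1}R_2$ be a left coprime fraction for the transfer function of the compensator. Put $R=[R_1,-R_2]$, $T=RW$ and $k=\deg\det R_1\le q$. Since $G_c$ is proper, $\deg R=k$. We have
$$\det T=\det R_1\,\det D\,\det\big(I-G_cC(zI-A)^{-1}B\big),$$
and $\det R_1$ divides $\det(zI-A_c)$. So $\det T$ has degree $n+k$ and divides $\det(zI-Z)$. Pass to a subsequence on which $k$ is constant. The monic multiple $\chi$ of $\det T$ then tends to $z^{n+k}$.

Scale one row of $R$ so that the coefficients of its maximal minors form a unit vector, and pass to a subsequence on which they converge. The limit is nonzero and satisfies the Plücker relations. It is therefore a rational function times the vector of minors of a minimal basis. Those minors are coprime, so the factor is a polynomial, and we absorb it into a row. Thus the maximal minors of $R$ converge to those of a polynomial matrix $R_\infty$ of full row rank with $\deg R_\infty\le k$.

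By the Cauchy–Binet formula, $\det T\to\det R_\infty W$, so $z^{n+k}$ divides $\det R_\infty W$. Every other maximal minor of $[R_\infty W,z^{n+q}R_\infty]$ is divisible by $z^{n+q}$. This proves the first claim.

For the second, let $\Phi=(zI-A-BG_cC)^{-1}$. This is the upper left block of $(zI-Z)^{-1}=\sum_j Z^jz^{-j-1}$. By hypothesis, $z^\ell\Phi$ is a polynomial matrix plus a term that tends to zero uniformly on $|z|=1$. From $(zI-A-BG_cC)\Xi=BR_1^{-1}T$ we get
$$\Xi T^{-1}R=\Phi B[I,-G_c]=\big[\Phi B,\ (I-\Phi\,(zI-A))C^+\big],$$
where $CC^+=I$. Multiplying by a fixed polynomial left inverse of $\Xi$ gives
$$z^\ell T^{-1}R=X+Y,$$
with $X$ polynomial and $Y\to0$ uniformly on $|z|=1$. Hence
$$T\,[I,\ X]=R\,[W,\ z^\ell I-WY].$$
Each maximal minor on the left is $\chi$ times a polynomial. By Cauchy–Binet, it converges uniformly on $|z|=1$ to the corresponding minor $f$ of $R_\infty[W,z^\ell I]$. So $f/z^{n+k}$ is a uniform limit of polynomials on the circle, and has no negative Fourier coefficients. This is (7). $\square$

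**Lemma 2.5.** *Let $\mathcal P(z)$ be a real $N\times N$ pencil, and put $\mathcal M=\mathbb R[z]^N/\mathcal P\,\mathbb R[z]^N$. If $\dim\mathcal M/z^\ell\mathcal M\ge N$, then $\mathcal P$ is a limit of real pencils that are strictly equivalent to pencils $zI-Z$ with $Z^\ell=0$.*

*Proof.* The set of such limits is closed and invariant under strict equivalence, so we may perturb in stages. Write $\mathsf K_a$ for the $a\times(a+1)$ Kronecker block, $a\ge0$.

The real Kronecker form of $\mathcal P$ has some number $r$ of blocks $\mathsf K_a$ and the same number of blocks $\mathsf K_b^T$. It also has Jordan blocks at $0$ of sizes $s_i$, and a regular part without the eigenvalue $0$. With $s=\sum_i\min(s_i,\ell)$, the hypothesis says that $r\ell+s\ge N$. If $r=0$, then $\mathcal P$ is already of the required form.

Let $r>0$. In each Jordan block at $0$ of size $s_i>\ell$, move the last $s_i-\ell$ eigenvalues slightly away from $0$. The result is equivalent to
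$$(zI-Z_0)\oplus\mathcal P_1\oplus\mathcal P_2,$$
where $Z_0$ has size $s$ and $Z_0^\ell=0$. Here $\mathcal P_2$, of size $(\beta+r)\times\beta$, collects the blocks $\mathsf K_b^T$, and $\mathcal P_1$, of size $\alpha\times(\alpha+r)$, collects everything else. Note that $\alpha+\beta+r=N-s\le r\ell$.

A generic $\alpha\times(\alpha+r)$ pencil is equivalent to $[zI-A',B']$ with $(A',B')$ generic. So after a further small perturbation,
$$\mathcal P_1\sim\bigoplus_{i=1}^r\mathsf K_{a_i},\qquad \mathcal P_2\sim\bigoplus_{i=1}^r\mathsf K_{b_i}^T,$$
where the $a_i$ differ by at most one, and so do the $b_i$. Order the two lists oppositely. The numbers $a_i+b_i+1$ then differ by at most one and have sum at most $r\ell$, so each is at most $\ell$.

Finally, take the pencil of a nilpotent Jordan block of size $a+b+1$, and replace its $(a+1)$-st diagonal entry $z$ by $\varepsilon z$. For $\varepsilon=0$ this is equivalent to $\mathsf K_a\oplus\mathsf K_b^T$. For $\varepsilon\ne0$ its determinant is $\varepsilon z^{a+b+1}$. Applying this to each pair $(a_i,b_i)$ completes the proof. $\square$

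Let $\mathcal D_{q,\ell}$ be the set of plants $\Sigma$ for which some $Z\in\mathcal F_q(\Sigma)$ satisfies $Z^\ell=0$.

**Lemma 2.6.** *A plant with property $\mathrm P(q,\ell)$ lies in the closure of $\mathcal D_{q,\ell}$.*

*Proof.* Removing a square left factor $\Theta$ from $R$ lowers $\deg R$ by $\deg\det\Theta$, and lowers the order of vanishing in (7) by no more. So we may assume that $R$ is a minimal basis whose row degrees $e_i$ sum to $k$. Put $N=n+k$ and $\mathcal M=\mathbb R[z]^m/RW\,\mathbb R[z]^m$. Since $R$ maps onto $\mathbb R[z]^m$, the cokernel of $[RW,z^\ell R]$ is $\mathcal M/z^\ell\mathcal M$. Its dimension is the degree of the greatest common divisor of the maximal minors, which is at least $N$ by (7).

First we represent $\mathcal M$ by a pencil. Write $R=\Lambda(z)\Omega$, where $\Omega$ is constant and $\Lambda$ is block diagonal with rows $(1,z,\dots,z^{e_i})$. Let $Q(z)=zQ_1-Q_0$ be the $(k+m)\times k$ block diagonal pencil whose blocks, of size $(e_i+1)\times e_i$, have $z$ on the diagonal and $-1$ below it. Its columns generate $\ker\Lambda$. The matrix $Q_1$ is injective, and $[Q_1,\Omega]$ is surjective because the leading row coefficients of $R$ are independent.

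Choose coordinates in which $B=\binom0{I_m}$, and put $J=[I_{n-m},0]$. Define the $N\times N$ pencil
$$\mathcal P=\begin{pmatrix}J(zI-A)&0\\ \Omega V(z)&Q(z)\end{pmatrix},\qquad V(z)=\binom{B^T(zI-A)}{C}. \tag{8}$$
By controllability, $J(zI-A)$ maps onto $\mathbb R[z]^{n-m}$. Its kernel is generated by $\Xi$, and $V\Xi=W$. It follows that $\Lambda$ identifies the cokernel of $\mathcal P$ with $\mathcal M$. Thus Lemma 2.5 applies to $\mathcal P$.

Next we show that every pencil near $\mathcal P$ is equivalent to one of the form (8) with nearby data. By the implicit function theorem, it is enough that the map
$$(E_1,E_2,A,C,\Omega,Q)\mapsto E_1\mathcal PE_2$$
have surjective differential at the given data and $E_1=E_2=I$. We treat the four blocks in turn. The letters $X_i$ denote arbitrary constant matrices, and a functional on a block is written as $zS_1+S_0\mapsto\operatorname{tr}(Y_1S_1+Y_0S_0)$.

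- *Lower left.* Vary $\Omega$, $C$, the last $m$ rows of $A$, and the lower left blocks of $E_1,E_2$. This changes no other block and produces all pencils $X_1(zI-A)+X_2C+QX_3+\Omega X_4$. An annihilating functional satisfies
$$Y_1=AY_0,\quad CY_0=0,\quad Y_1Q_1=Y_0Q_0,\quad Y_0\Omega=0.$$
Then $AY_0[Q_1,\Omega]=[Y_0Q_0,0]$, so $\operatorname{Im}Y_0$ is an $A$-invariant subspace of $\ker C$. By observability, $Y_0=Y_1=0$.
- *Diagonal.* Varying $Q$ gives any lower right block. Modulo the lower left block, varying $A$ and $E_2$ gives $J(zI-A)X_1+JX_2$ in the upper left block, and this is arbitrary.
- *Upper right.* Modulo the diagonal blocks, varying $E_1,E_2$ gives $X_1Q+J(zI-A)X_2$. An annihilating functional satisfies $Q_1Y_1=Q_0Y_0$ and $Y_1J=Y_0JA$. Since $Q_1$ is injective, $Y_1=SY_0$ for some $S$. Then $(Y_0J)A=S(Y_0J)$ and $Y_0JB=0$. By controllability, $Y_0=Y_1=0$.

Hence there are data $(A',C',\Omega',Q')$, arbitrarily near the given ones, whose pencil (8) is equivalent to $zI-Z$ with $Z^\ell=0$. Its leading coefficient is $\operatorname{diag}(I_{n-m},[\Omega_u',Q_1'])$, where $\Omega'_u$ consists of the first $m$ columns of $\Omega'$. This coefficient is invertible. Multiplying the pencil on the left by its inverse gives $zI-Z'$, where $Z'$ has the form (3) for the plant $(A',B,C')$ and is similar to $Z$. Padding $Z'$ with $q-k$ zero rows and columns shows that $(A',B,C')\in\mathcal D_{q,\ell}$. $\square$

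**Proof of Proposition 2.2.** The sets $\mathcal D_{q,\ell}$, $1\le\ell\le n+q$, are semialgebraic. On each of them, choose a closed-loop matrix with $Z^\ell=0$ as a semialgebraic function of the plant. The boundaries of these sets and the discontinuities of these functions lie in a proper algebraic set [19]. Since $\Sigma\mapsto\Sigma^\circ$ is a birational involution, $\Sigma^\circ$ avoids this set for generic $\Sigma$. For such plants, Lemma 2.6 gives
$$\Sigma^\circ\text{ has property }\mathrm P(q,\ell)\ \Longrightarrow\ \tau_q\le\ell. \tag{9}$$

Suppose that $\tau_q<\infty$, and put $\varepsilon=1/(2\lambda)$. For large $\lambda$, the plant $(A^{-1}+\varepsilon I,A^{-1}B,CA^{-1})$ has a closed-loop matrix $Z$ with $Z^{\tau_q}=0$ and $\|Z\|=O(1)$. Then $Z-\varepsilon I\in\mathcal F_q(\Sigma^\circ)$, so by (6),
$$F=(Z-\varepsilon I)^{-1}=-2\lambda(I-2\lambda Z)^{-1}\in\mathcal F_q(\Sigma).$$
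The function $g(w)=\exp(-2\lambda t/(1-w))$ is bounded by $e^{-\lambda t}$ on $|w|<1$, and hence so are its Taylor coefficients. Since $e^{Ft}=g(2\lambda Z)$,
$$\|e^{Ft}\|\le e^{-\lambda t}\sum_{j<\tau_q}(2\lambda\|Z\|)^j=O(\lambda^{\tau_q-1})\,e^{-\lambda t}.$$
As $\Gamma_q$ is nondecreasing, this upper bound extends to all $\lambda\ge1$.

The lower bound is trivial if $\tau_q=1$. Otherwise let $\ell=\tau_q-1$, and suppose it fails. Since $\Gamma_q\ge1$, there are $\lambda_i\to\infty$ and $F_i\in\mathcal F_q(\Sigma)$ with overshoot $o(\lambda_i^\ell)$ at rate $\lambda_i$. By (4) and (6), the matrices $Z_i=F_i^{-1}\in\mathcal F_q(\Sigma^\circ)$ satisfy both hypotheses of Lemma 2.4. Then (9) gives $\tau_q\le\ell$, a contradiction.

Finally, suppose that $\Gamma_q(\lambda)<\infty$ for arbitrarily large $\lambda$. The inverses of the corresponding closed-loop matrices have spectral radii tending to zero. The first part of Lemma 2.4 and (9) give $\tau_q\le n+q$. $\square$

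**Proof of Corollary 2.3.** The reciprocal of a generic plant is generic. The arguments concerning $\tau_q$ below are applied to it.

(a) Fix $k\le q$ and put $N=n+k$. We claim that the map sending a plant and a compensator of order $k$ to their closed-loop matrix $Z$ is transverse to every similarity class. Let $Y$ annihilate, under the trace pairing, both the tangent space of the class and the image of the differential. Then
$$YZ=ZY,\quad Y_{11}=0,\quad Y_{22}=0,\quad CY_{12}=0,\quad Y_{21}B=0.$$
Hence $AY_{12}=Y_{12}A_c$ and $Y_{21}A=A_cY_{21}$. Observability and controllability give $Y=0$, as claimed.

Consider a nilpotent class with $Z^\ell=0$ that has $c_i$ Jordan blocks of size at least $i$. Its codimension is $\sum_{i\le\ell}c_i^2\ge N^2/\ell$. By transversality, its preimage has the same codimension or is empty.

Replacing a compensator by its minimal realization replaces $Z$ by a subquotient, which preserves $Z^\ell=0$. So we need only count minimal compensators. They have $(m+k)(p+k)$ entries, and $GL_k$ acts freely on them without changing the class of $Z$. The plants that admit one with $Z^\ell=0$ therefore have codimension at least
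$$N^2/\ell-(m+k)(p+k)+k^2=N^2/\ell-d_k .$$
Thus generically $\tau_q\ge\min_{k\le q}\theta_k$. Differentiation shows that $\theta_k$ decreases strictly on $0\le k\le n-2mp/(m+p)$. This interval contains $[0,n-p]$, which proves (a).

(b) The left kernel of the first $r$ columns of $W$ has a minimal basis with $m+p-r$ rows, whose degrees sum to $\kappa_1+\dots+\kappa_r$. Let $R$ consist of the $m$ rows of least degree. If $\deg R>q$, each of the other $p-r$ rows would have degree at least $\lfloor q/m\rfloor+1$, contrary to the hypothesis. So $\deg R\le q$. Since $RW$ has $r$ zero columns, every minor in (7) is divisible by $z^{r\ell}$. Now apply (9) with $\ell=\lceil(n+q)/r\rceil$.

(c) Put $e=\nu-1$. On polynomial rows of degree at most $e$, the map $\rho\mapsto\rho W$ has a kernel of dimension $p(e+1)-n$. Its image thus has dimension $m(e+1)+n=\sum_j(e+\kappa_j+1)$, and consists of all rows whose $j$-th entry has degree at most $e+\kappa_j$. So some $R$ with $\deg R\le me$ satisfies $RW=\operatorname{diag}(z^{e+\kappa_j})$. This gives (7) with $k=me$ and $\ell=e+\mu$. Hence $L_q\le\mu+\nu-2$.

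By Proposition 2.1 we have $L_q\ge L_*$, so it remains to check that $\mathcal N_{\nu-1}\not\subset\mathcal R_{\mu-1}$ generically. This is a Zariski open condition on the triples for which the matrices defining these two subspaces have full rank, so one example suffices. Let $A$ be the cyclic shift of the unit vectors $\mathbf e_1,\dots,\mathbf e_n$. Suitably spaced unit vectors, taken as columns of $B$ and rows of $C$, give
$$\mathcal R_{\mu-1}=\operatorname{span}(\mathbf e_2,\dots,\mathbf e_{1+m(\mu-1)}),\qquad \mathcal N_{\nu-1}^\perp=\operatorname{span}(\mathbf e_2,\dots,\mathbf e_{1+p(\nu-1)}).$$
Then $\mathbf e_1\in\mathcal N_{\nu-1}\setminus\mathcal R_{\mu-1}$.

If $m$ and $p$ divide $n$, then $m(\nu-1)\le n-p$ and $\theta_{m(\nu-1)}=\mu+\nu-1$. By (a) and strict monotonicity, every smaller order has $L_q>\mu+\nu-2$.

(d) The lower bound follows from (a). The assumption on $q$ gives $d_q\le m(n+q)$ and $n+q+m\le2n$.

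Suppose first that $m$ divides $q$ and $d_q\ge2n$. Put $\sigma=d_q/(n+q+m)$ and $r=\lfloor\sigma\rfloor$, so that $1\le r<m$. Since $\kappa_1+\dots+\kappa_r\le rn/m$, part (b) applies and gives
$$L_q<\frac{n+q}{r}\le\theta_q\Big(1+\frac mn\Big)\frac{\sigma}{r}.$$
The inequality $r\ge\sigma(1-2n/d_q)$ yields the displayed bound in (d), and $r\ge\sigma/2$ yields $L_q\le4\theta_q$.

For general $q$, put $q_0=m\lfloor q/m\rfloor$. Then $d_q\le d_{q_0}+2mp\le3d_{q_0}$, so $d_{q_0}\ge2n$. Therefore $L_q\le L_{q_0}\le4\theta_{q_0}\le12\theta_q$. $\square$

**Remark 2.7.** The lower bound in Proposition 2.1 uses only the upper left block of $e^{Ft}$. The peak therefore occurs in the plant state, with the compensator started at rest.

**Remark 2.8.** Genericity cannot be dropped from Proposition 2.2. For the companion realization of $1/(s^3-1)$, the matrix $(A+kBC)^{-1}$ has a nilpotent limit as $k\to\infty$, so $\tau_0<\infty$. But $A+kBC$ has trace zero, and no static gain stabilizes the plant.

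## 3. Examples

The first example shows the role of the zeros, and the second that of the compensator order.

**Example 3.1.** Let $m=p=1$, with coprime transfer function $b/a$ and $\deg a=n$. Identify the state space with $\mathbb R[s]/(a)$, so that $A$ is multiplication by $s$ and $B=1$. For representatives of degree less than $n$,
$$\mathcal R_i=\{f:\deg f<i\},\qquad \mathcal N_j=\{f:\deg(bf\bmod a)<n-j\}.$$
Let $h$ be the inverse of $b$ modulo $a$, with $\deg h<n$. If $g=bf\bmod a$, then $\deg f\le\deg h+\deg g$, with equality for $g=1$. Hence
$$L_*=n-1+\deg h .$$
A plant without zeros has $L_*=n-1$, as under state feedback. A plant with exactly one zero, wherever it lies, has $\deg h=n-1$ and $L_*=2n-2$. Thus $1/s^3$ has exponent $2$ and $(s+1)/s^3$ has exponent $4$, although $\mu=\nu=3$ for both.

**Example 3.2.** For integers $2\le a\le b$ and $r\ge1$, take a generic plant with
$$m=ar,\qquad p=br,\qquad n=(ab-1)r .$$
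Here $\mu=b$, $\nu=a$ and $\kappa_1+\dots+\kappa_r=p-r$. Part (b) of Corollary 2.3 gives $L_0\le ab-2$. Since $\theta_0=ab-2+1/(ab)$ and $L_0$ is an integer, part (a) gives equality. So a static gain and an observer have the exact exponents
$$L_0=\mu\nu-2,\qquad L_*=\mu+\nu-2 .$$
For $n=96$ and $m=p=20$, state feedback has exponent $4$, while output feedback gives the following values. The middle three columns use part (b) with $r=9,13,16$.

| order $q$ | 0 | 20 | 40 | 60 | $\ge76$ |
|---|---|---|---|---|---|
| exponent | 23 | 11 or 12 | 9 or 10 | 8 or 9 | 8 |

## 4. Conclusion

The estimate $M\lambda^Le^{-\lambda t}$ extends to output feedback for every controllable and observable plant. Its best exponent is $L_*$, and a reduced-order observer attains it. For a generic plant and a fixed order, the estimate holds whenever arbitrarily fast decay is possible, and the best exponent is the deadbeat time of the reciprocal plant minus one. Corollary 2.3 evaluates this integer exactly in some families and asymptotically in a wide range. We have not found its value for all $(n,m,p,q)$, nor the exponent of non-generic plants at orders below $n-\max(m,p)$.
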